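# Online Learning: The Burkholder Method without the Minimax Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Rakhlin and Sridharan (2018) showed that a martingale inequality for the sufficient statistics of a regret bound yields a Burkholder function, and from it a strategy that stores only those statistics. We give an elementary proof of this principle. Both uses of the minimax theorem are replaced by one observation: at every candidate prediction, the Burkholder function is safe against all positive gradients or against all negative ones. The forecaster predicts at a point where the two cases meet. The original algorithm needs a continuity hypothesis that was left implicit; we state one and show that it cannot be dropped.

We also reprove their main application, the Burkholder function for matrix prediction, with the same constants. The proof is a sum of squares and uses neither Lieb's theorem nor the Golden–Thompson inequality.

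## 1 Introduction

An online forecaster should perform well on every data sequence while remembering little of it. Foster, Rakhlin and Sridharan (2018), henceforth FRS, gave a general account of when this is possible. Suppose that regret is bounded by a function of an additive statistic of the data. Their Lemmas 1–3 say that a martingale inequality for this function makes the regret bound achievable, that the inequality is equivalent to the existence of a *Burkholder function*, and that this function drives an algorithm which stores only the statistic.

The equivalence is a classical dynamic programming argument (Burkholder, 1981; Beiglböck and Nutz, 2014). The substance lies in passing from martingales to arbitrary sequences. FRS do this twice, for the $n$-round game and for a single round, each time by a minimax theorem on a space of probability measures. We do it once, by taking the supremum of a set of real numbers (Lemma 2). No distribution over outcomes appears.

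The closest earlier idea is *defensive forecasting* (Levin, 1976; Kakade and Foster, 2004; Vovk, Takemura and Shafer, 2005), and we borrow from it the device of predicting at a sign change. For binary outcomes and continuous tests it rests on the intermediate value theorem. For general outcomes it finds a probability forecast through the Knaster–Kuratowski–Mazurkiewicz theorem or Ky Fan's minimax theorem, and it treats discontinuous tests by randomization (Vovk, 2007). The forecast is then converted into a decision (Vovk, 2005; Chernov et al., 2010).

Our argument differs in two ways. It searches among the predictions themselves, so it stays one-dimensional for any set of outcomes. It also handles discontinuities deterministically, by *recording* a prediction slightly different from the one played.

Sections 3 and 4 prove the general principle, and Section 5 proves the matrix theorem (FRS, Theorem 2). Section 6 justifies the continuity hypothesis. We do not revisit the other examples in FRS.

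## 2 Problem Setup

In round $t=1,\dots,n$ the forecaster sees $x_t\in\mathcal X$, predicts $\hat y_t\in\mathcal Y$, and then sees $y_t\in\mathcal Y$. The aim is to guarantee, for every data sequence,

$$\mathbb E\sum_{t=1}^n\ell(\hat y_t,y_t)\le\phi(x_1,y_1,\dots,x_n,y_n).\tag{1}$$

We keep the assumptions of FRS. The set $\mathcal Y\subset\mathbb R$ is compact, each $\ell(\cdot,y)$ is convex with subgradients $\partial\ell(u,y)\in[-L,L]$ on $\mathcal Y$, and every mixture of these losses has a global minimizer in $\mathcal Y$. In the body of the paper $\mathcal Y=[a,b]$. Appendix B treats other compact sets by rounding.

Let $m_y\in\mathcal Y$ minimize $\ell(\cdot,y)$, and take $\partial\ell(m_y,y)=0$, as the proof in FRS also does. By convexity,

$$\partial\ell(u,y)\ge0\ \text{ for }u\ge m_y,\qquad \partial\ell(u,y)\le0\ \text{ for }u\le m_y.\tag{2}$$

### 2.1 Sufficient Statistics

**Definition 1 (FRS).** Let $\mathcal T$ be a vector space. Maps $\mathbf T:\mathcal X\times\mathcal Y\times[-L,L]\to\mathcal T$ and $V:\mathcal T\to\mathbb R$ form a *sufficient statistic pair* for $\phi$ if, for all sequences $(x_t,u_t,y_t)_{t\le n}$,

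$$\sum_{t=1}^n\ell(u_t,y_t)-\phi(x_1,y_1,\dots,x_n,y_n)\le V\Big(\sum_{t=1}^n\mathbf T\big(x_t,u_t,\partial\ell(u_t,y_t)\big)\Big).\tag{3}$$

We abbreviate $z=(x,u)$. Following FRS, we assume that $\mathbf T(z^0,0)=0$ for some $z^0$. We call the pair *convex* if every map $\alpha\mapsto V(\tau+\mathbf T(z,\alpha))$ is convex.

## 3 Martingale Inequalities and Burkholder Functions

The martingale inequality at horizon $k$ asserts that

$$\mathbb E\,V\Big(\sum_{t=1}^k\mathbf T(z_t,\delta_t)\Big)\le0\tag{$\mathrm M_k$}$$

for all $[-L,L]$-valued martingale differences $\delta_t$ and all predictable $z_t=z_t(\delta_1,\dots,\delta_{t-1})$ for which the expectation exists.

**Definition 2.** A *Burkholder function* is a map $\mathbf U:\mathcal T\to(-\infty,\infty]$ such that:

- $1^\circ$. $\mathbf U(0)\le0$.
- $2^\circ$. $\mathbf U\ge V$.
- $3^\circ$. $\mathbb E\,\mathbf U(\tau+\mathbf T(z,\alpha))\le\mathbf U(\tau)$ for all $\tau,z$ and every mean-zero random variable $\alpha\in[-L,L]$.

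Property $3'$ asks that $\alpha\mapsto\mathbf U(\tau+\mathbf T(z,\alpha))$ be convex and that $3^\circ$ hold for $\alpha$ uniform on $\{\pm L\}$. It implies $3^\circ$, since a convex function lies below its chord.

If the integrand in $3^\circ$ is not measurable, we use the upper integral. The value $+\infty$ never occurs in play: by $1^\circ$, and $3^\circ$ for symmetric two-point laws, $\mathbf U$ is finite at every finite sum of values of $\mathbf T$. Elsewhere it can be unavoidable, as for $\mathbf T=(\alpha,0)$ and $V(s,w)=s^2w^2$.

**Definition 3.** A function $h(u,\alpha)$ is *regular* if at least one of the following holds:

- (R1) $u\mapsto h(u,\alpha)$ is lower semicontinuous for every $\alpha$.
- (R2) $u\mapsto h(u,\partial\ell(u,y))$ is lower semicontinuous for every $y$.

We call $\mathbf U$ regular if $(u,\alpha)\mapsto\mathbf U(\tau+\mathbf T(x,u,\alpha))$ is regular for every $x$ and every cumulative statistic $\tau$ that can arise in play.

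All the explicit Burkholder functions in FRS satisfy (R1), even for nonsmooth losses. The hypothesis of their generic implementation (their Assumption 1) implies (R2).

**Theorem 1.** *Let $(\mathbf T,V)$ be a sufficient statistic pair for $\phi$.*

*(a) A Burkholder function exists if and only if $(\mathrm M_k)$ holds for every $k\ge1$.*

*(b) If $(\mathrm M_n)$ holds, some strategy attains (1).*

*(c) Given a Burkholder function $\mathbf U$ and $\varepsilon>0$, some strategy stores a single element of $\mathcal T$ and attains (1) with $\phi+\varepsilon$ in place of $\phi$.*

*(d) If $\mathbf U$ is regular, then (c) holds with $\varepsilon=0$, and the stored element is $\zeta_t=\sum_{s\le t}\mathbf T(x_s,\hat y_s,\partial\ell(\hat y_s,y_s))$. The algorithm of FRS, which samples $\hat y_t$ from*

$$q_t\in\arg\min_q\ \sup_y\ \mathbb E_{u\sim q}\,\mathbf U\big(\zeta_{t-1}+\mathbf T(x_t,u,\partial\ell(u,y))\big),\tag{4}$$

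*then attains (1) as well.*

*For a convex pair, it suffices in (a) and (b) to test independent $\delta_t$ uniform on $\{\pm L\}$, and the function in (a) can be chosen to satisfy $3'$.*

Parts (a), (b) and (d) are Lemmas 2, 1 and 3 of FRS. Their Lemma 3 is stated without regularity, and Section 6 shows that it is false in that form. Part (c) is a substitute that needs no regularity.

We use Burkholder's classical argument in the following form. It is proved in Appendix A.1, and we claim no novelty for it.

**Lemma 1.** *Theorem 1(a) holds, including the convex case. Moreover, $(\mathrm M_n)$ alone yields functions $\mathbf U_0,\dots,\mathbf U_n:\mathcal T\to(-\infty,\infty]$ with*

$$\mathbf U_0(0)\le0,\qquad \mathbf U_n\ge V,\qquad \mathbb E\,\mathbf U_t(\tau+\mathbf T(z,\alpha))\le\mathbf U_{t-1}(\tau)\tag{5}$$

*for all $\tau,z$ and mean-zero $\alpha\in[-L,L]$. For a convex pair, independent uniform signs again suffice.*

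A Burkholder function satisfies (5) with $\mathbf U_t=\mathbf U$, so one algorithm will prove (b), (c) and (d).

## 4 The Threshold Algorithm

In the next lemma, $h(u,\alpha)$ stands for the change in potential when prediction $u$ meets gradient $\alpha$.

**Lemma 2.** *Let $h:[a,b]\times[-L,L]\to\mathbb R$ satisfy $\mathbb E\,h(u,\alpha)\le0$ for every $u$ and every mean-zero $\alpha$ taking at most two values. Put*

$$P=\{u:\ h(u,\alpha)\le0\text{ for all }\alpha\in[0,L]\},\qquad \hat y=\sup\,(P\cup\{a\}).$$

*For every outcome $y$ there are points $u$ arbitrarily close to $\hat y$ with $h(u,\partial\ell(u,y))\le0$. If $h$ is regular, then $u=\hat y$ is such a point.*

**Proof.** We have $h(u,0)\le0$ for all $u$. If $u\notin P$, then $h(u,\alpha)>0$ for some $\alpha>0$. For any $\beta<0$, the mean-zero law on $\{\beta,\alpha\}$ forces $h(u,\beta)\le0$. So points of $P$ are safe against nonnegative gradients, and all other points are safe against nonpositive gradients. Now apply (2).

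- If $\hat y=m_y$, the gradient at $\hat y$ is zero. Take $u=\hat y$.
- If $\hat y>m_y$, then $\hat y>a$, so $\hat y$ is a limit of points $u\in P$ with $u>m_y$. Their gradients are nonnegative.
- If $\hat y<m_y$, every $u\in(\hat y,m_y)$ lies outside $P$ and has nonpositive gradient.

In each case the gradient at $\hat y$ obeys the same sign condition. We therefore have points $u\to\hat y$ with both $h(u,\partial\ell(u,y))\le0$ and $h(u,\partial\ell(\hat y,y))\le0$. Pass to the limit in the first inequality under (R2), or in the second under (R1). ∎

Given functions satisfying (5), the *threshold algorithm* starts from $\zeta_0=0$ and does the following in round $t$.

1. **Predict** the point $\hat y_t$ given by Lemma 2 for
$$h_t(u,\alpha)=\mathbf U_t(\zeta_{t-1}+\mathbf T(x_t,u,\alpha))-\mathbf U_{t-1}(\zeta_{t-1}).$$
2. **Choose**, after seeing $y_t$, a point $u_t$ with $|u_t-\hat y_t|\le\varepsilon/(nL)$ and $h_t(u_t,\partial\ell(u_t,y_t))\le0$.
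3. **Record** $\zeta_t=\zeta_{t-1}+\mathbf T(x_t,u_t,\partial\ell(u_t,y_t))$.

By (5), each $h_t$ is finite and satisfies the hypothesis of Lemma 2. The algorithm uses no randomness.

**Proof of Theorem 1(b)–(d).** By construction, $\mathbf U_t(\zeta_t)$ never increases. Inequality (3) holds for all sequences $(u_t)$, including those chosen after the outcomes are seen. Since the loss is $L$-Lipschitz,

$$\sum_t\ell(\hat y_t,y_t)-\phi-\varepsilon\ \le\ \sum_t\ell(u_t,y_t)-\phi\ \le\ V(\zeta_n)\ \le\ \mathbf U_n(\zeta_n)\ \le\ \mathbf U_0(0)\ \le\ 0.\tag{6}$$

This proves (c).

If $\mathbf U$ is regular, Lemma 2 allows $u_t=\hat y_t$ and $\varepsilon=0$. It also shows that the point mass at the threshold has objective value at most $\mathbf U(\zeta_{t-1})$ in (4). A minimizer does at least as well, so (6) holds in expectation for the FRS algorithm. This proves (d).

For (b), Lemma 1 and (6) give a deterministic strategy with slack $\varepsilon$ for every $\varepsilon>0$. A deterministic strategy assigns a point of $[a,b]$ to each history $(x_{1:t},y_{1:t-1})$, so these strategies form a compact product space. Those with slack $\varepsilon$ form a nonempty closed subset. These subsets are nested, so they share a point, and that strategy attains (1). ∎

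**Implementation.** For (c), the exact supremum is not needed. Bisect $[a,b]$, keeping the right half when the midpoint lies in $P$ and the left half otherwise. Stop at an interval $[l,r]$ of length at most $\varepsilon/(nL)$. Then $l\in P$ or $l=a$, and $r\notin P$ or $r=b$. Predict $l$, and let $u_t$ be the point of $[l,r]$ nearest to $m_{y_t}$. The three cases of Lemma 2 show that $u_t$ is safe. A round thus takes logarithmically many membership tests for $P$. Under $3'$, each test is the single comparison $h_t(u,L)\le0$.

## 5 Example: Matrix Prediction

Now the inputs are matrices $X_t\in\mathbb R^{d_1\times d_2}$. The forecaster competes with the predictors $X\mapsto\langle W,X\rangle$, where $W$ has nuclear norm at most $r$. Write $\|\cdot\|$ for the spectral norm and $\lambda_1$ for the largest eigenvalue. Let

$$\mathcal H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \mathbf T(X,u,\alpha)=\big(\alpha u,\ \alpha\mathcal H(X),\ \mathcal H(X)^2\big).$$

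Fix $\eta>0$. For a state $\tau=(s,H,M)$, put $S=\eta H-\frac12\eta^2L^2M$ and

$$V(\tau)=s+\frac r\eta\lambda_1(S)-\frac c\eta,\qquad \mathbf U(\tau)=s+\frac r\eta\log\operatorname{tr}e^{S}-\frac c\eta.$$

**Theorem 2.** *If $c\ge r\log(d_1+d_2)$, then $\mathbf U$ is a Burkholder function for $(\mathbf T,V)$. Moreover, for all $|\alpha|\le L$,*

$$\mathbf U(\tau+\mathbf T(X,u,\alpha))-\mathbf U(\tau)\le\alpha\,\big(u+g(\tau,X)\big),\qquad g(\tau,X)=r\,\frac{\operatorname{tr}\big[\mathcal H(X)\,e^{S-\eta^2L^2\mathcal H(X)^2/3}\big]}{\operatorname{tr}e^S}.\tag{7}$$

The first assertion is Theorem 2 of FRS. The linear bound (7) gives $3^\circ$ for all mean-zero laws at once, and its threshold is explicit.

**Corollary 1.** *Predicting the point of $[a,b]$ nearest to $-g(\zeta_{t-1},X_t)$ gives regret at most*

$$\frac{\eta L^2r}{2}\Big\|\sum_{t=1}^n\mathcal H(X_t)^2\Big\|+\frac{r\log(d_1+d_2)}{\eta}.$$

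Theorem 2 follows by applying the next lemma twice. Its proof, in Appendix A.2, needs only the spectral theorem.

**Lemma 3.** *For real symmetric matrices $A,B,Z$ of the same size,*

$$\operatorname{tr}\Big[e^B\big(I+A-B+Z-\tfrac16Z^2\big)\Big]\le\operatorname{tr}\Big[e^A\big(I+Z+\tfrac13Z^2\big)\Big].$$

**Related work.** FRS follow Tropp (2012). They combine Lieb's concavity theorem, a matrix moment generating function bound, and the monotonicity and convexity of the trace exponential. The simplest alternative we know is in the proof of Lemma 2 of Oliveira (2010). It obtains the step for random signs from the Golden–Thompson inequality, whose proof in turn uses the Lie–Trotter formula and an inequality for traces of matrix powers. Our proof needs none of these results.

The ingredients of Lemma 3 are known. Expansion in two eigenbases is the usual proof of Klein's inequality, and it also underlies Nussbaum and Szkoła (2009). The scalar estimate is the one in the classical proof of Pinsker's inequality. Schmitt (2026, Lemma 5.1) derives it from the same Taylor integral and lifts it to matrices by other means. For scalars with $B=A+Z-Z^2/6$, Lemma 3 is the inequality $e^{z-z^2/6}\le1+z+z^2/3$ of Delyon (2009), which Howard et al. (2020) apply to matrices through Lieb's theorem.

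## 6 Necessity of Regularity

Theorem 1(d) fails if its hypothesis is dropped. Neither example below has side information, and both have $\mathcal Y=[0,1]$ and $L=1$. In the first, no strategy based on the statistic of its own predictions attains the exact bound.

**Example 1 (The statistic forgets).** Take $n=2$, $\ell(u,y)=\frac12(u-y)^2$, and $\mathbf U(s,w)=V(s,w)=s+w^2/2$. Let

$$\mathbf T(u,\alpha)=(u\alpha-\alpha^2/2,\ \alpha)\ \text{ for }u>0,\qquad \mathbf T(0,\alpha)=(\min\{-2\alpha,1\},\ 0).$$

The increment of $\mathbf U$ equals $(u+w)\alpha$ for $u>0$ and is at most $-2\alpha$ for $u=0$. So $\mathbf U$ is a Burkholder function.

With $\delta_t=u_t-y_t$, we have $V(\zeta_2)\ge u_1\delta_1+u_2\delta_2+\delta_1\delta_2$. Indeed, equality holds if both predictions are positive, and a round with $u_t=0$ contributes at least $|\delta_t|\ge\delta_1\delta_2$. Hence

$$\sum_t\ell(u_t,y_t)-V(\zeta_2)\le\tfrac12(y_1-y_2)^2+u_1y_2+u_2y_1-\tfrac12(u_1+u_2)^2.$$

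The pair is therefore sufficient for $\phi=\frac12(y_1-y_2)^2+\frac12\max\{y_1,y_2\}^2$.

Since $\phi(0,0)=0$, a strategy attaining (1) must have $\hat y_1=0$ almost surely. Since $\phi(y,y)=y^2/2$, it must then have $\hat y_2=y_1$ almost surely. But $\zeta_1=(1,0)$ for every $y_1\ge\frac12$, so $\zeta_1$ does not determine $y_1$.

Nor is it enough to assume that the minimum in (4) is attained.

**Example 2 (The minimax rule fails).** Take $n=1$, $\ell(u,y)=|u-y|$, $\mathbf U(s)=V(s)=s$, and $\mathbf T(u,\alpha)=\lambda(u)\alpha$. Here $\lambda(0)=-\frac12$, $\lambda(1)=\frac14$, and $\lambda=\frac12$ on $(0,1)$. Then $\mathbf U$ is a Burkholder function, and (3) holds with $\phi(0)=\frac34$ and $\phi(y)=\frac32$ for $y>0$.

Letting $y\downarrow0$ shows that the objective in (4) equals $\mathbb E_{u\sim q}|\lambda(u)|$. Its unique minimizer is the point mass at $1$. At $y=0$ this prediction suffers loss $1>\phi(0)$.

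## 7 Discussion

Lemma 2 uses very little of property $3^\circ$: a zero gradient cannot raise the potential, and two gradients of opposite signs cannot both raise it. The algorithm does not use additivity either, so it applies unchanged to the non-additive statistics that FRS propose in their discussion. It does rely on the order of the real line, and we make no claim about vector-valued predictions.

## References

- M. Beiglböck and M. Nutz (2014). Martingale inequalities and deterministic counterparts. arXiv:1401.4698.
- D. L. Burkholder (1981). A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Annals of Probability* 9.
- A. Chernov, Y. Kalnishkan, F. Zhdanov and V. Vovk (2010). Supermartingales in prediction with expert advice. arXiv:1003.2218.
- B. Delyon (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability* 14.
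- D. J. Foster, A. Rakhlin and K. Sridharan (2018). Online learning: sufficient statistics and the Burkholder method. arXiv:1803.07617.
- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys* 17.
- S. M. Kakade and D. P. Foster (2004). Deterministic calibration and Nash equilibrium. *COLT*.
- L. A. Levin (1976). Uniform tests of randomness. *Soviet Mathematics Doklady* 17.
- M. Nussbaum and A. Szkoła (2009). The Chernoff lower bound for symmetric quantum hypothesis testing. *Annals of Statistics* 37.
- R. I. Oliveira (2010). Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821.
- L. Schmitt (2026). Relative entropy representations via tracial joint spectral measures. arXiv:2609.12547.
- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
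- V. Vovk (2005). Competitive on-line learning with a convex loss function. arXiv:cs/0506041.
- V. Vovk (2007). Continuous and randomized defensive forecasting: unified view. arXiv:0708.2353.
- V. Vovk, A. Takemura and G. Shafer (2005). Defensive forecasting. arXiv:cs/0505083.

## A Proofs

### A.1 Proofs from Section 3

**Proof of Lemma 1.** Let $\mathcal P$ be the set of mean-zero laws on $[-L,L]$ supported on at most two points. For a convex pair, let it contain only the uniform law on $\{\pm L\}$. Define

$$W_0=V,\qquad W_{k+1}(\tau)=\sup_{z,\ p\in\mathcal P}\ \mathbb E_{\alpha\sim p}\,W_k(\tau+\mathbf T(z,\alpha)).$$

Then $W_k(\tau)$ is the supremum of $\mathbb E\,V(\tau+\sum_{t\le k}\mathbf T(z_t,\delta_t))$ over finite trees with transition laws in $\mathcal P$. Thus $(\mathrm M_k)$ gives $W_k(0)\le0$.

Choosing $z=z^0$ gives $W_1\ge W_0$: use $\alpha=0$, or Jensen's inequality in the convex case. By induction, $W_k$ increases to a limit $W_\infty$. For every $k\le\infty$ and $p\in\mathcal P$,

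$$\mathbb E_{\alpha\sim p}\,W_k(\tau+\mathbf T(z,\alpha))\le W_{k+1}(\tau).$$

To extend this to all mean-zero laws, assume that the right side is finite, and set $f(\alpha)=W_k(\tau+\mathbf T(z,\alpha))-W_{k+1}(\tau)$. It suffices to find $\lambda$ with $f(\alpha)\le\lambda\alpha$ for all $\alpha$.

- In general, the laws in $\mathcal P$ give $f(0)\le0$ and $f(\alpha)/\alpha\le f(\beta)/\beta$ for $\beta<0<\alpha$. Take $\lambda=\sup_{\alpha>0}f(\alpha)/\alpha$.
- For a convex pair, $f$ is a supremum of averages of convex functions. It is therefore convex and lies below its chord, whose value at $0$ is nonpositive.

Now $\mathbf U_t=W_{n-t}$ satisfies (5). If every $(\mathrm M_k)$ holds, then $W_\infty$ is a Burkholder function, and it satisfies $3'$ in the convex case.

Conversely, let $\mathbf U$ be a Burkholder function and put $\tau_t=\sum_{s\le t}\mathbf T(z_s,\delta_s)$. Backward induction, starting from $2^\circ$ and using $3^\circ$, gives $\mathbb E[V(\tau_k)\mid\delta_1,\dots,\delta_t]\le\mathbf U(\tau_t)$ almost surely. At $t=0$, property $1^\circ$ yields $(\mathrm M_k)$. ∎

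### A.2 Proofs from Section 5

**Proof of Lemma 3.** Choose orthonormal eigenbases with $e^Bv_i=p_iv_i$ and $e^Aw_j=q_jw_j$. Put $\gamma_{ij}=\langle v_i,w_j\rangle$ and $z_{ij}=\langle v_i,Zw_j\rangle$. Summing over $i$ and $j$,

$$\operatorname{tr}e^B=\sum p_i\gamma_{ij}^2,\qquad \operatorname{tr}[e^BZ]=\sum p_i\gamma_{ij}z_{ij},\qquad \operatorname{tr}[e^BZ^2]=\sum p_iz_{ij}^2.$$

The same formulas hold for $e^A$ with $q_j$ in place of $p_i$. Also $\operatorname{tr}[e^B(B-A)]=\sum p_i\log(p_i/q_j)\gamma_{ij}^2$. The right side of the lemma minus the left side is therefore a sum of terms

$$\Big(p\log\frac pq-p+q\Big)\gamma^2-(p-q)\gamma z+\frac{p+2q}{6}z^2=\int_0^1\frac{1-t}{\mu_t}\big((p-q)\gamma-\mu_tz\big)^2\,dt\ \ge\ 0,$$

where $\mu_t=q+t(p-q)>0$. To check the identity, expand the square. The coefficient of $\gamma^2$ is Taylor's integral remainder for $x\log x$ at $q$. ∎

**Proof of Theorem 2.** Property $1^\circ$ is the condition on $c$, and $2^\circ$ follows from $e^{\lambda_1(S)}\le\operatorname{tr}e^S$.

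Put $K=\eta L\mathcal H(X)$, $\theta=\alpha/L\in[-1,1]$ and $C=S-K^2/3$. The update replaces $S$ by $S'=S+\theta K-K^2/2$. Apply Lemma 3 with $(A,B,Z)=(C,S',\theta K)$. The factor multiplying $e^{S'}$ is $I+(1-\theta^2)K^2/6\succeq I$, so

$$\operatorname{tr}e^{S'}\ \le\ \operatorname{tr}\big[e^C(I+K^2/3)\big]+\theta\operatorname{tr}[Ke^C]\ \le\ \operatorname{tr}e^S+\theta\operatorname{tr}[Ke^C].$$

The last step is Lemma 3 with $(A,B,Z)=(S,C,0)$. Divide by $\operatorname{tr}e^S$ and use $\log x\le x-1$ to obtain (7). Taking expectations in (7) gives $3^\circ$. ∎

**Proof of Corollary 1.** Take $c=r\log(d_1+d_2)$. The prediction is the threshold of the regular function $h(u,\alpha)=\alpha(u+g)$. Lemma 2 and (7) therefore give $V(\zeta_n)\le\mathbf U(\zeta_n)\le0$.

Write $\zeta_n=(s,H,M)$ and $\delta_t=\partial\ell(\hat y_t,y_t)$. By convexity of the loss and duality of the nuclear and spectral norms, regret is at most

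$$s+r\Big\|\sum_t\delta_tX_t\Big\|=s+r\lambda_1(H)\le V(\zeta_n)+\frac{\eta L^2r}{2}\|M\|+\frac c\eta.\qquad∎$$

## B General Compact Outcome Sets

Suppose that $\mathcal Y$ is not an interval. As in the proof of FRS, where subgradients are selected to have mean zero, the choice of subgradient now matters. We read (3) as holding for every choice in $[-L,L]$, and we let the forecaster make that choice, also in (4).

Let $M_y$ be the set of minimizers of $\ell(\cdot,y)$ that lie in $\mathcal Y$. Put

$$a=\inf_y\max M_y,\qquad b=\max\{a,\ \sup_y\min M_y\}.$$

Then $a,b\in\mathcal Y$, and every loss has a minimizer in $[a,b]$. Section 4 uses the interval only as a set of predictions. So if $[a,b]\subset\mathcal Y$, nothing changes.

Otherwise, let $(v,w)$ be a component of $[a,b]\setminus\mathcal Y$. We claim that every loss is affine on $[v,w]$. Some $M_y$ lies to the left of this gap and another lies to its right, so $\ell(w,y)-\ell(v,y)$ takes both signs. Hence every loss has positive weight in some mixture with equal values at $v$ and $w$. That mixture is convex and has a minimizer outside $(v,w)$, so it is constant on $[v,w]$. Its convex components are then affine there. (The mixture is minimized throughout the gap, so gaps cannot occur if *all* minimizers are required to lie in $\mathcal Y$.)

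For $u$ in a gap, let $\tilde u$ be a random endpoint of the gap with mean $u$. For $u\in\mathcal Y$, let $\tilde u=u$. Then $\mathbb E\,\ell(\tilde u,y)=\ell(u,y)$, and $\partial\ell(u,y)$ is a subgradient at $\tilde u$.

Run the threshold algorithm on $\bar h_t(u,\alpha)=\mathbb E\,h_t(\tilde u,\alpha)$, which satisfies the hypothesis of Lemma 2. Play a rounding of $\hat y_t$, and record $\mathbf T(x_t,\tilde u_t,\partial\ell(u_t,y_t))$. Then (6) holds in expectation, which gives (c).

When gaps occur, the subgradient is not a fixed function of the prediction played, so regularity is taken to mean (R1). Linear interpolation across gaps preserves (R1). We may thus take $u_t=\hat y_t$ and use the same rounding for playing and recording, which gives (d).

For (b), replace each prediction of the strategy with slack $\varepsilon$ by its mean given the data. By Jensen's inequality, this is a deterministic $[a,b]$-valued strategy with slack $\varepsilon$. Remove the slack by compactness as in Section 4, and then round.
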